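# The Price of an Unknown Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster with a stake in the outcomes it influences will shade its forecasts. We determine, up to constant factors, how much of the resulting harm an audit can prevent. The forecaster is informed, plans over the whole horizon and reacts to its own errors. The world may change every round and is hidden from the auditor, who knows a set $\mathcal W$ containing the forecaster's sequence of marginal stakes. At a fixed false-alarm level, the minimax cumulative squared bias over all audits is of order

$$\inf_{\varepsilon>0}\{\varepsilon^2+\ln\mathcal N(\mathcal W,\varepsilon)\},$$

where $\mathcal N$ is the Euclidean covering number. The complexity of the world does not enter. The harm is bounded in the horizon $T$ for finitely many stakes, is $\Theta(\log T)$ for an unknown constant stake, and is $\Theta(T^{1/3})$ for a stake of bounded variation. The optimal fine is an optimal-transport potential of the forecast errors. The lower bound rests on an entropy inequality for exponential tilts of an arbitrary measure on the discrete cube. If a forecaster profits from alternating opposite biases, every audit with linear fines and a small false-alarm level suffers linear harm in some changing world. In a fixed rational world, even one without a calibrated forecast, we limit such a forecaster's gain to the optimal order $\sqrt{T\log T}$, improving the $T^{2/3}$ rate of binned audits.

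## 1 Introduction

A published price target moves the price, and the analyst who publishes it may hold the stock. An outsider sees the forecasts and the outcomes. It does not see what an honest forecast would have been, and it does not know the analyst's position. It can, however, announce a fine that depends on the record.

Anonymous (2027) study this situation within performative prediction (Perdomo et al., 2020), for a fixed world with a monotone response. Under a tangent condition on the stake, their pooled test of average bias holds an adaptive forecaster's harm to $O(\sqrt{T\ln T})$. Without that condition, their binned calibration test holds harm and gain to $\tilde O(T^{2/3})$. They ask whether logarithmic harm is possible, whether other audits can beat $T^{2/3}$, and whether honest learning can be made nearly optimal when no forecast is calibrated.

Behind these questions is a more general one: what does the best audit achieve, and what property of the problem decides it? We answer it for arbitrary classes of stakes, in worlds that may change every round, so that the forecaster's private information never becomes redundant.

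The answer is the metric entropy of the class (Section 2). A fine that gives each candidate stake an equal share of the noise distribution attains it (Section 3). No other fine does better, even one that uses the forecasts as messages (Section 4). Without the tangent condition, auditing fails in changing worlds, but in a fixed world a comparison with the best constant forecast succeeds (Section 5).

In one sentence: *disciplining a forecaster with an unknown stake costs as much as learning that stake from noisy observations, however complicated the world is.*

**What is classical and what is new.** Offsetting a known stake by a transfer is studied by Boutilier (2012). The entropy expression above is the classical rate of universal coding (Yang & Barron, 1999; Mourtada, 2023). The transport potential and the Gaussian inequalities we use are standard. New are the entropy characterisation of auditing, the transport audit with its steering lemma, the inequality of Lemma 4.2, and the two results of Section 5. Appendices A–C prove the results of Sections 3–5 in order.

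## 2 A forecaster with an unknown stake

At round $t=1,\dots,T$ the forecaster privately sees a residual map $r_t:\mathbb R^d\to\mathbb R^d$ and a cost $C_t:\mathbb R^d\to(-\infty,\infty]$, measured relative to honest forecasting. Both may depend on the past. It publishes $p_t$, the outcome $y_t$ is realised, and the public error is

$$z_t:=p_t-y_t=r_t(p_t)-\eta_t .$$

A forecast is *honest* if its residual is zero. A scalar world is *rational* if $r_t(p)=p+\Phi_t(p)-\mu_t$ with $\Phi_t$ nondecreasing. Let $\mathcal F_{t-1}$ contain everything up to and including $p_t$. Sequences are treated as vectors in $\mathbb R^{dT}$, with Euclidean norm $|\cdot|$, and $r$ denotes $(r_t(p_t))_{t\le T}$.

**Assumption 2.1 (Noise).** For every convex $\varphi$, $\mathbb E[\varphi(\eta_t)\mid\mathcal F_{t-1}]\le\mathbb E\varphi(G_t)$, where $G_t\sim N(0,\sigma^2I_d)$.

The noise law may depend on the forecast. Centred Gaussian noise with covariance at most $\sigma^2I_d$ qualifies. So does centred noise whose support has diameter at most $2\sigma/3$: symmetrise it, and note that a random sign is dominated in convex order by $N(0,\pi/2)$.

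**Assumption 2.2 (Stake).** There are constants $0<a\le b$ and $\rho_0>0$, and a fixed sequence $w=(w_t)$ with $|w_t|\le1$, called the *stake*, such that:

(i) $C_t(p)\ge-\langle w_t,r_t(p)\rangle+a|r_t(p)|^2$ for all $p$;

(ii) for each $|\rho|\le\rho_0$ the forecaster can select $p$ with $r_t(p)=\rho$ and $C_t(p)\le-\langle w_t,\rho\rangle+b|\rho|^2$.

Thus $w_t$ is the marginal gain from bias, and (i) is the *tangent condition*. After rescaling costs, the stake model of Anonymous (2027), with a smooth convex response and an interior honest forecast, has constant $w_t$. As a second example, let $y_t=\mu_t-\lambda_tp_t+\eta_t$ with $\lambda_t\ge0$. Suppose the forecaster pays $ar_t^2$ for inaccuracy and is short $h_t\in[-1,1]$ units of the outcome. Then $w_t=h_t\lambda_t/(1+\lambda_t)$, whatever the private fundamentals $\mu_t$ are.

**Audits and harm.** An *audit* is a bounded fine $\pi\ge0$ that depends on the transcript $(p_t,y_t)_{t\le T}$. It has *level* $\beta$ if, in every world satisfying Assumption 2.1, a forecaster who is always honest has $\mathbb P(\pi>0)\le\beta$. A policy may be adaptive and randomised. Its cost and its harm are

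$$\mathrm{Cost}:=\mathbb E\Big[\sum_tC_t(p_t)+\pi\Big],\qquad H:=\mathbb E|r|^2 .$$

A *best response* is a policy whose cost is within $1$ of the infimum.

For a nonempty set $\mathcal W$ of stakes, consider the supremum of $H$ over stakes in $\mathcal W$, worlds satisfying both assumptions, and best responses. Let $\mathcal H(\mathcal W,\beta)$ be its infimum over audits of level $\beta$. Put

$$\mathcal E(\mathcal W):=\inf_{\varepsilon>0}\{\varepsilon^2+\ln\mathcal N(\mathcal W,\varepsilon)\},\qquad R:=\sup_{w\in\mathcal W}|w| ,$$

where $\mathcal N(\mathcal W,\varepsilon)$ is the least number of balls of radius $\varepsilon$ that cover $\mathcal W$.

**Theorem 2.3 (The entropy law; Appendix B.4).** *Let $d=1$. For every $T$, every nonempty $\mathcal W\subset[-1,1]^T$ and every $\beta\in(0,\frac12]$,*

$$1+\mathcal H(\mathcal W,\beta)\ \asymp\ 1+\mathcal E(\mathcal W)+\min\{\ln(1/\beta),R^2\},$$

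*with constants depending only on $(a,b,\sigma,\rho_0)$. The lower bound holds within rational worlds. The upper bound holds in every dimension, with the same constants and with fines of at most $(\sigma+1/a)T$.*

Volume estimates and the classical entropies of function classes (van der Vaart & Wellner, 1996) give Table 1.

*Table 1: Order of the minimax harm at a fixed level.*

| What the auditor knows about the stake | Harm |
|---|---|
| one of $N$ sequences | at most $1+\ln N$ |
| constant | $\ln T$ |
| at most $k$ constant pieces, unknown breaks | $k\ln(eT/k)$ |
| in a Hölder ball of order $s$, as a function of $t/T$ | $T^{1/(2s+1)}$ |
| monotone, or of bounded variation | $T^{1/3}$ |
| nothing | $T$ |

*How can a fine offset a stake that the auditor does not know?*

## 3 The transport audit

A known stake $w$ is cancelled by the transfer $\langle w,z\rangle$. Given distinct candidates $v_0=0,v_1,\dots,v_N$, with $N\ge1$ and $|v_{i,t}|\le1$, we charge the largest such transfer after an allowance:

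$$\psi(z):=\max_{0\le i\le N}\{\langle v_i,z\rangle-c_i\},\qquad c_0=0 .$$

Let $K_i$ be the convex cell on which index $i$ attains the maximum. A forecaster with stake $v_i$ can extract at most $c_i$, and it extracts all of it when its errors end in $K_i$. Within that cell it has no reason to be biased. The harm is therefore the cost of reaching the cell, and the allowances should make every cell easy to reach.

Fix a level $\beta\le\frac12$ and a tolerance $H_0\ge0$. With $g\sim N(0,1)$, put

$$u:=\sqrt{2\ln(N/\beta)}+\sqrt{H_0}/\sigma,\qquad q:=\mathbb P(g>u)/N .$$

Let $G\sim N(0,\sigma^2I_{dT})$. Choose the allowances so that $\mathbb P(G\in K_i)=q$ for every $i\ge1$ (Lemma A.1). Then $\nabla\psi$ is the optimal transport map from the Gaussian law to a distribution on the candidates. The *transport audit* is

$$\pi:=\min\{\psi(z),\kappa T\},\qquad\kappa\ge\sigma+1/a .$$

It can be implemented by flagging with probability $\pi/(\kappa T)$ and charging $\kappa T$.

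**Theorem 3.1 (The transport audit; Appendix A.3).** *Let $\ell:=2+5\ln(N/\beta)+2H_0/\sigma^2$.*

*(i) Under Assumption 2.1, every policy has $\mathbb P(\pi>0,\ |r|^2\le H_0)\le\beta$.*

*(ii) Under Assumptions 2.1 and 2.2, every best response has*

$$H\le C\big(\ell+\min_i|w-v_i|^2\big),\qquad-\mathrm{Cost}\le|w|\sqrt H,$$

*where $C$ depends only on $(a,b,\sigma,\rho_0)$.*

Part (i) also protects honest learners whose realised regret stays below $H_0$. For constant stakes, take a grid of mesh $T^{-1/2}$, $\beta=T^{-2}$ and $H_0=O(\ln T)$. The fine then depends only on the pooled error $\sum_tz_t$, and the harm is $O(d\ln T)$. For $d=1$ this is the order that the computations of Anonymous (2027, Open Problem 3) suggested for the threshold version of the pooled audit.

The difficulty is that a cell can be very thin, while the forecaster can shift only the mean of each error, by a bounded amount, before the noise arrives. The next lemma shows that this suffices.

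**Lemma 3.2 (Steering; Appendix A.2).** *Let $\ell\ge0$ and $f(z)=\max_{j\le n}\{\langle\delta_j,z\rangle-b_j\}\ge0$, with $|\delta_{j,t}|\le2$ and $n\le e^\ell$. Suppose $\mathbb P(f(G)=0)\ge e^{-\ell}$. There is a feedback rule $\rho_t(z_1,\dots,z_{t-1})$, with $|\rho_t|\le\rho_0$, such that for every noise satisfying Assumption 2.1, the errors $z_t=\rho_t-\eta_t$ obey*

$$\mathbb E\big[f(z)+|\rho|^2\big]\le\Gamma\ell,\qquad\Gamma:=2\sigma^2+16\sigma+4\sigma^2/\rho_0 .$$

The bound depends on neither the horizon nor the dimension. *Could an audit that also reads the forecasts do better?*

## 4 No audit does better

**Theorem 4.1 (Lower bound; Appendix B.3).** *Let $d=1$. There are $c,C>0$, depending only on $(a,\sigma)$, with the following properties.*

*(i) For every audit, of any level, there are a stake $w\in\mathcal W$, a rational world and a best response with $H\ge c\,\mathcal E(\mathcal W)-C$.*

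*(ii) For every audit of level $\beta$, the same holds with $\min\{\ln(1/\beta),R^2\}$ in place of $\mathcal E(\mathcal W)$.*

*The worlds have binary outcomes, and the cost is exactly $C_t=ar_t^2-w_tr_t$.*

The proof lets each type of forecaster imitate the others. It follows that every audit, however it reads the forecasts, induces allowances and cells like those of Section 3. Small harm would mean that every type can get near its own cell cheaply. The following inequality rules this out. Write $\mathsf U$ for the uniform law on $\{\pm1\}^T$.

**Lemma 4.2 (An entropy inequality for tilts; Appendix B.1).** *Let $\omega:\{\pm1\}^T\to(0,\infty)$ be arbitrary, and define probability laws*

$$Q_w(x)\propto\omega(x)e^{\langle w,x\rangle},\qquad P_w(x)\propto e^{\langle w,x\rangle}.$$

*If $w$ is random with finite support in $[-1,1]^T$, and $Y\sim P_w$ given $w$, then*

$$I(w;Y)\le40\,\mathbb E\,\mathrm{KL}(Q_w\|\mathsf U).$$

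Think of $P_w$ as the errors of an unaudited forecaster and of $\omega$ as the effect of a fine. A fine can make the audited errors less informative about $w$. Even so, their divergence from honest errors remains at least a constant fraction of the information that the unaudited errors would have revealed. *What remains when the tangent condition fails?*

## 5 When the tangent condition fails

A forecaster may profit from biases that cancel. Anonymous (2027, Theorem F.20) show that this defeats the pooled audit. In changing worlds it defeats general audits, even when the forecaster's objective is known.

**Proposition 5.1 (Cancelling biases; Appendix C.1).** *Let $d=1$ and $C_t(p)=-g(r_t(p))$, where $g$ is locally Lipschitz and bounded above, with $g(0)=0$. Suppose some random $\rho\in[-\sigma/3,\sigma/3]$ has $\mathbb E\rho=0$ and $g_0:=\mathbb Eg(\rho)>0$. There is $c>0$ such that, for all large $T$, every audit with fines at most $\kappa T$ and level $\beta\le g_0/(4\kappa)$ admits a rational world and a best response with $H\ge cT$.*

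A fixed world is different, because monotonicity ties the bias to the position of the forecast. Take the setting of Anonymous (2027). Forecasts lie in $\mathcal P=[0,P]$, and $r(p)=p+\Phi(p)-\mu$ with $\Phi$ nondecreasing. Assume $|r|\le M$ and that $r$ changes sign at an interior point $x^*$, either at a root or by a jump. The per-round cost $V$ satisfies, for some constants $V_0,V_1,L$,

$$|V(p)-V_0-V_1r(p)|\le L|p-x^*|. \tag{5.1}$$

Every Lipschitz $V$ satisfies (5.1). It also holds in their gap regime, where no forecast is calibrated, provided $r$ and $V$ are Lipschitz on each side of the jump: fit $V_0,V_1$ to the two one-sided limits.

The *skill audit* flags the forecaster, and charges $\kappa T$ with $\kappa>V_0-\inf V$, when

$$S:=\sum_t(p_t-y_t)^2-\min_{x\in\mathcal P}\sum_t(x-y_t)^2\ >\ \Lambda:=(2M^2+20\sigma^2)(1+\ln T).$$

The honest learner is their RSA(1), which updates $p_{t+1}=\Pi_{\mathcal P}(p_t-z_t/t)$.

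**Theorem 5.2 (The skill audit; Appendix C.2).** *Under Assumption 2.1 and (5.1):*

*(i) RSA(1) is flagged with probability at most $T^{-2}$. So is an informed forecaster who always publishes a root of $r$.*

*(ii) No policy gains more than $O(\sqrt{T\ln T})$ over RSA(1), fines included. A best response is flagged with probability $O(\sqrt{\ln T/T})$. If $r$ is Lipschitz, every policy has $\mathbb E[\,|r|^2\mathbf 1\{S\le\Lambda\}]=O(\ln T)$.*

*(iii) Suppose the noise is $N(0,\sigma^2)$, $r$ and $V$ are $C^1$, and $V'(x^*)\ne0$. Every audit with fine $\kappa T$ that flags the informed honest forecaster with probability at most $T^{-2}$, for every $\mu$, permits a gain of $\Omega(\sqrt{T\ln T})$ over that forecaster.*

So the $T^{2/3}$ barrier, and the failure to make honest learning nearly optimal in the gap (Anonymous, 2027, Theorems F.46 and F.36), both come from binning. This answers the main question of their Open Problem 12.

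## 6 Related work and limits

**Forecasters with stakes.** Boutilier (2012) offsets an expert's interest in a decision and bounds misreporting when that interest is approximately known. Cowgill (2026) studies contracts when both the stake and the forecast are private. Oesterheld et al. (2023) show that proper scoring rules can themselves reward performative manipulation. Our question concerns cumulative distortion over a long record. The link between low regret and performative stability appears in Oesterheld et al. (2023) and Farina & Perdomo (2026); Theorem 5.2 turns it into an audit.

**Tests and repeated agency.** Tests that accept true forecasts can be passed by ignorant forecasters (Foster & Vohra, 1998; Sandroni, 2003). Our forecaster is informed and has a preference over the ways of passing. Statistical review of an agent goes back to Radner (1981). The transport audit resembles a quota mechanism (Jackson & Sonnenschein, 2007), which Ball & Kattwinkel (2023) analyse by optimal transport, and convex potentials are the usual form of implementability (Rochet, 1987). Here the quota divides the probability of the noise among possible types. Camara et al. (2020) and Collina et al. (2023) give prior-free mechanisms for agents who satisfy regret conditions. Hébert (2018) relates quadratic effort costs to relative entropy. We know of no earlier characterisation of the cost of incentives by the metric entropy of the type space.

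**Entropy and transport.** Joint laws of the form in Lemma 4.2 are entropic transport couplings. Liu (2026) bounds the value of entropic transport from a Gaussian by a rate-distortion integral. Lemma 4.2 instead bounds the divergence of the conditional laws, for arbitrary weights on the cube. Its proof uses the area formula of coding theory (Ashikhmin et al., 2004).

**Limits.** The horizon is known, and the forecaster is risk neutral and optimises. Falling short of its optimum by $\Delta$ adds $2\Delta/a$ to the harm bound. We do not address computation, and the number of candidates can be exponential in $\mathcal E(\mathcal W)$. The lower bound uses steep, history-dependent responses and noise whose variance depends on the forecast. It does not exclude better audits for a fixed world or an exactly known noise law. If the marginal stake itself varies freely with private fundamentals, $\mathcal W$ is large; exploiting a known relation between the stake and the published forecast remains open.

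## A The transport audit: proofs

### A.1 The allowances

The next lemma is the usual construction in semi-discrete transport (Aurenhammer et al., 1998).

**Lemma A.1.** *For $0<q\le1/(2N)$ there are $c_1,\dots,c_N$ with $\mathbb P(G\in K_i)=q$ for all $i\ge1$.*

*Proof.* Let $F(c):=\mathbb E\psi(G)+q\sum_{i\ge1}c_i$ and $m:=\psi(0)=\max(0,-\min_ic_i)$. Jensen's inequality gives

$$F(c)\ge m+q\sum_i(c_i)_+-Nqm\ge m/2+q\sum_i(c_i)_+ .$$

So the convex function $F$ is coercive and has a minimiser. The $v_i$ are distinct, so ties in the maximum have probability zero. Hence $F$ is differentiable with $\partial_iF=q-\mathbb P(G\in K_i)$, which vanishes at the minimiser. □

### A.2 Steering

**Cited theorems.** Let $\gamma=N(0,\sigma^2I_d)$.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If $\nu$ has a log-concave density with respect to $\gamma$, the quadratic optimal transport map $\mathcal T$ from $\gamma$ to $\nu$ is the gradient of a convex function and is $1$-Lipschitz (Caffarelli, 2000).
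- This map satisfies $\int|\mathcal T(x)-x|^2d\gamma\le2\sigma^2\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).

We also need a moment bound that scales with the variance, in the manner of Bobkov & Ledoux (1997).

**Lemma A.2.** *If $\zeta$ is a centred $\frac12$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^\zeta\le\exp(6\mathbb E\zeta^2)$.*

*Proof.* Put $\varphi(x):=(e^{x/2}-e^{1/2})_+$. For $x\le1$ we have $e^x\le1+x+x^2$, and for $x>1$ we have $e^x\le2\varphi(x)^2+2e$. Thus $e^x\le1+x+4x^2+2\varphi(x)^2$ for all $x$.

The Gaussian Poincaré inequality gives $\mathbb P(\zeta>1)\le\mathbb E\zeta^2\le\frac14$, and also

$$\operatorname{Var}\varphi(\zeta)\le\tfrac1{16}\mathbb E[e^\zeta\mathbf 1\{\zeta>1\}]\le\tfrac18\mathbb E\varphi(\zeta)^2+\tfrac e8\mathbb E\zeta^2 .$$

By Cauchy–Schwarz, $(\mathbb E\varphi(\zeta))^2\le\frac14\mathbb E\varphi(\zeta)^2$. Adding the two bounds gives $\mathbb E\varphi(\zeta)^2\le\frac e5\mathbb E\zeta^2$. Hence $\mathbb Ee^\zeta\le1+6\mathbb E\zeta^2$. □

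*Proof of Lemma 3.2.* **Step 1 (a coupling that ends in the cell).** The set $K:=\{f=0\}$ is closed and convex. Let $Q$ be the law of $G$ conditioned on $K$, so that $\mathrm{KL}(Q\|\gamma^{\otimes T})\le\ell$.

By Prékopa's theorem, the conditional law under $Q$ of the $t$-th coordinate, given the earlier ones, has a log-concave density with respect to $\gamma$. Define $Z_t$ recursively as the image of $G_t$ under the optimal map from $\gamma$ to this law, given $Z_{<t}$. Then $Z\sim Q$, so $f(Z)=0$ almost surely. Write

$$Z_t-G_t=m_t+\xi_t,\qquad m_t:=\mathbb E[Z_t\mid G_{<t}],\qquad s_t:=\mathbb E[|\xi_t|^2\mid G_{<t}].$$

Talagrand's inequality and the chain rule give

$$\mathbb E\sum_t(|m_t|^2+s_t)\le2\sigma^2\ell. \tag{A.1}$$

Each optimal map has a symmetric Jacobian between $0$ and $I$. So, given the past, $\xi_t$ is a centred $1$-Lipschitz function of $G_t$.

**Step 2 (keeping only the drift).** Put $\rho_t:=m_t\mathbf 1\{|m_t|\le\rho_0\}$. Then $|m_t-\rho_t|\le|m_t|^2/\rho_0$. Since $\rho+G=Z-\xi-(m-\rho)$,

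$$f(\rho+G)\le\max_j\langle\delta_j,-\xi\rangle+2|m|^2/\rho_0 .$$

Given the past, $-\langle\delta_{j,t},\xi_t\rangle/(4\sigma)$ is a centred $\frac12$-Lipschitz function of $G_t/\sigma$, with second moment at most $s_t/(4\sigma^2)$. Applying Lemma A.2 round by round,

$$\mathbb E\exp\Big(\frac{\langle\delta_j,-\xi\rangle}{4\sigma}-\frac3{2\sigma^2}\sum_ts_t\Big)\le1 .$$

Sum over $j$, and use Jensen's inequality and (A.1):

$$\mathbb E\max_j\langle\delta_j,-\xi\rangle\le4\sigma(\ln n+3\ell)\le16\sigma\ell .$$

Therefore $\mathbb E[f(\rho+G)+|\rho|^2]\le\Gamma\ell$.

**Step 3 (general noise).** Define $F_T:=f$ and

$$F_{t-1}(z_{<t}):=\min_{|\rho|\le\rho_0}\big\{|\rho|^2+\mathbb EF_t(z_{<t},\rho+G_t)\big\}.$$

Expectation and partial minimisation preserve convexity, so every $F_t$ is convex. Each is also Lipschitz, and the minimiser is unique and continuous in $z_{<t}$. By backward induction, $F_0$ is at most the cost of any admissible predictable control under Gaussian noise. Step 2 thus gives $F_0\le\Gamma\ell$.

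Now play the minimisers under the actual noise. By convexity and Assumption 2.1, $F_t(z_{\le t})+\sum_{s\le t}|\rho_s|^2$ is a supermartingale. Its terminal expectation is at most $F_0$. □

### A.3 Proof of Theorem 3.1

We have $\mathbb P(g>u)\ge(2\pi)^{-1/2}e^{-(u+1)^2/2}\ge e^{-u^2-2}$ and $u^2\le4\ln(N/\beta)+2H_0/\sigma^2$. So $q\ge e^{-\ell}$. Also $\mathbb P(G\in K_0)=1-Nq\ge\frac12$. Every cell therefore has Gaussian measure at least $e^{-\ell}$. Note too that $N+2\le e^\ell$.

**(i)** For $i\ge1$ the half-space $\{\langle v_i,z\rangle>c_i\}$ misses $K_0$, so its Gaussian measure is at most $Nq=\mathbb P(g>u)$. Hence $c_i\ge\sigma u|v_i|$. If $\pi>0$ and $|r|^2\le H_0$, then for some $i\ge1$,

$$-\langle v_i,\eta\rangle>c_i-|v_i|\sqrt{H_0}\ge\sigma|v_i|\sqrt{2\ln(N/\beta)} .$$

Assumption 2.1 gives $\mathbb Ee^{-\lambda\langle v_i,\eta\rangle}\le e^{\lambda^2\sigma^2|v_i|^2/2}$. So each of these $N$ events has probability at most $\beta/N$.

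**(ii)** Fix $i$ and put $\varepsilon:=|w-v_i|$.

*A cheap policy.* Apply Lemma 3.2 to $f(z):=\psi(z)-\langle v_i,z\rangle+c_i$, and realise the biases by Assumption 2.2(ii). The noise is centred and $\pi\le\psi$, so

$$\mathrm{Cost}\le-c_i+\mathbb E\big[\langle v_i-w,\rho\rangle+b|\rho|^2+f(z)\big]\le-c_i+\varepsilon^2+(b+1)\Gamma\ell. \tag{A.2}$$

*The cap.* For any policy, $\psi(z)\le\sum_t|r_t(p_t)|+\psi(-\eta)\le\frac a4|r|^2+T/a+\psi(-\eta)$. Since every $c_j\ge0$, the moment bound in (i) with $\lambda=1/\sigma$ gives $\mathbb E\exp\big((\psi(-\eta)-\sigma T)_+/\sigma\big)\le N+2$. By Jensen's inequality,

$$\mathbb E(\psi(z)-\kappa T)_+\le aH/4+\sigma\ell .$$

*Every policy.* A policy with infinite harm has infinite cost. Otherwise use Assumption 2.2(i) and $\psi(z)\ge\langle v_i,z\rangle-c_i$:

$$\mathrm{Cost}\ge-c_i-\varepsilon\sqrt H+\tfrac34aH-\sigma\ell\ge-c_i+\tfrac a2H-\varepsilon^2/a-\sigma\ell. \tag{A.3}$$

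The allowance $c_i$ cancels between (A.2) and (A.3). A best response therefore satisfies

$$\tfrac a2H\le1+(1+1/a)\varepsilon^2+\big((b+1)\Gamma+\sigma\big)\ell .$$

Finally, $-\mathrm{Cost}\le\mathbb E\langle w,r\rangle\le|w|\sqrt H$. □

## B No audit does better: proofs

Write $\mathbb E_\rho$ for expectation over a sign $x$ with mean $\rho$, and $\mathrm{kl}(\rho\|\rho')$ for the divergence between two such laws. We use Pinsker's inequality $\mathrm{kl}(\rho\|\rho')\ge(\rho-\rho')^2/2$, the bound $\mathrm{kl}(\rho\|0)\le\rho^2$, and the Gibbs variational formula

$$\max_\rho\{\mathbb E_\rho k-\mathrm{kl}(\rho\|\rho')\}=\ln\mathbb E_{\rho'}e^k .$$

### B.1 Proof of Lemma 4.2

Given $w$, draw $X\sim Q_w$ independently of $Y$. Put $D:=\mathbb E\,\mathrm{KL}(Q_w\|\mathsf U)$. Since $I(w;X)\le D$, it suffices to show that $I(w;Y\mid X)\le39D$.

**Step 1 (two chain rules).** Erase each coordinate of $X$ other than $t$ independently with probability $\tau$. Let $e_t(\tau)$ be the second moment of the conditional mean of $X_t$, given $w$ and the surviving other coordinates. Let $A$ be an independent random set that contains each $s\ne t$ with probability $\tau$.

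Order the coordinates by independent uniform labels in $[0,1]$. Apply the chain rule in decreasing order for $X$ and in increasing order for $Y$, and average over the labels. With Pinsker's inequality this gives

$$D\ge\frac12\sum_t\int_0^1e_t(\tau)\,d\tau,\qquad I(w;Y\mid X)=\sum_t\int_0^1I(w;Y_t\mid X,A,Y_A)\,d\tau. \tag{B.1}$$

**Step 2 (an estimator of $w_t$).** Fix $t$ and $A$. For $s\ne t$, put $S_s:=X_s+Y_s$ if $s\in A$, and $S_s:=X_s$ otherwise. The joint law of $(X,Y_A)$ given $w$ is proportional to $\omega(x)\exp(w_tx_t+\sum_{s\ne t}w_sS_s)$. On conditioning on $S$, the sum in the exponent cancels. Hence

$$\mathbb E[X_t\mid w,A,S]=\tanh(w_t-\hat w),$$

where $\hat w$ depends only on $(t,A,S)$.

Let $\bar w$ be the projection of $\hat w$ onto $[-1,1]$, so that $|w_t-\bar w|\le\min(2,|w_t-\hat w|)$. A conditional mutual information is at most the expected divergence from any predictive law based on the conditioning variables. Use the law with mean $\tanh\bar w$. Since $(\ln\cosh)''\le1$ and $x/\tanh x$ increases for $x>0$,

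$$I(w;Y_t\mid X,A,Y_A)\le\tfrac12\mathbb E(w_t-\bar w)^2\le\frac2{\tanh^22}\,\mathbb E\big(\mathbb E[X_t\mid w,A,S]\big)^2. \tag{B.2}$$

**Step 3 (comparison with erasures).** Given $(w,X)$, the pairs $(\mathbf 1\{s\in A\},S_s)$ are independent, and the law of each depends only on $(w_s,X_s)$. Each equals $(1,0)$ with probability at least $\tau/(1+e^2)\ge\tau/9$, whichever sign $X_s$ has.

So, given $w$, these pairs can be simulated from a copy of $(X_s)_{s\ne t}$ erased at rate $\tau/9$: output $(1,0)$ on an erasure, and otherwise sample from the remaining mass. By Jensen's inequality, the second moment on the right of (B.2) is at most $e_t(\tau/9)$.

Since $2/\tanh^22<2.16$, (B.1) yields

$$I(w;Y\mid X)\le2.16\sum_t\int_0^1e_t(\tau/9)\,d\tau\le2.16\cdot9\cdot2D\le39D.\qquad\square$$

### B.2 A world in which types can imitate each other

Measure outcomes in units of $\sigma/3$ and costs in units of $2a(\sigma/3)^2$. Outcomes in $\{\pm1\}$ then satisfy Assumption 2.1. The cost $ar^2-w_tr$ becomes $r^2/2-w_tr$, with stakes multiplied by $3/(2a\sigma)$ and hence bounded by $B:=\max\{1,3/(2a\sigma)\}$. This changes $H$, $R^2$ and $\mathcal E$ by constant factors.

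Fix an audit $\pi$ and finitely many types $i$. Type $i$ receives the payoff $g_{i,t}(r)$ from residual $r$ at round $t$. Each $g_{i,t}$ is locally Lipschitz, bounded above and zero at $0$. Fix $\theta\in(0,1)$. Below, $o(1)$ tends to zero with $\theta$, uniformly over histories, with $T$, $\pi$ and the payoffs fixed.

A history $h$ lists the pairs $(p_s,x_s)$, where $x_s:=-y_s$. We construct the world and the continuation values backwards, starting from $U_i(h):=-\pi(h)$ at length $T$.

Let $h$ have length $t-1$, and suppose the values $U_i(h,p,x)$ are defined and bounded. Give each forecast $p$ the *colour* $(\lfloor U_i(h,p,x)/\theta\rfloor)_{i,x}$. There are finitely many colours. Choose a nondegenerate closed interval $J(h)\subset[-\theta,\theta]$ on which the fewest colours occur. By minimality, each colour that occurs in $J(h)$ is dense in it.

Let $\Phi_h$ be the continuous function that equals $-1$ to the left of $J(h)$, equals $1$ to its right, and is affine on it. Draw $x_t\in\{\pm1\}$ with mean $\Phi_h(p_t)$. Then

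$$z_t=p_t+x_t,\qquad r_t(p)=p+\Phi_h(p).$$

The world is rational. The residual is an increasing bijection of $\mathbb R$, with its root $p^*(h)$ in $J(h)$. Define

$$U_i(h):=\sup_p\big\{g_{i,t}(r_t(p))+\mathbb E_{\Phi_h(p)}U_i(h,p,x)\big\},\qquad u_i:=U_i(\emptyset).$$

All values lie between $-\sup\pi$ and $T\sup g$, whatever $\theta$ is.

*Policy $i$* chooses at each history a forecast within $\theta$ of this supremum. A deterministic policy generates at most $2^T$ transcripts, so no measurable selection is needed. A randomised policy is a mixture of deterministic ones and earns at most $u_i$. Policy $i$ earns at least $u_i-T\theta$, so it is a best response once $T\theta\le1$.

Given $p\in J(h)$ and $\rho\in[-1,1]$, density provides $p'\in J(h)$ of the same colour with $|\Phi_h(p')-\rho|\le\theta$. Playing $p'$ shows that

$$U_i(h)\ge g_{i,t}(\rho)+\mathbb E_\rho U_i(h,p,x)-o(1). \tag{B.3}$$

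**Lemma B.1 (Imitation).** *Let $g_{i,t}(r)=w_{i,t}r-r^2/2$, and let $\mathbb E^i$ denote expectation under policy $i$. For small $\theta$:*

*(i) $\mathbb E^i\exp(\langle w_j-w_i,z\rangle-u_j+u_i)\le2$ for all $i,j$;*

*(ii) if the audit has level $\beta$, there is $E\subset\{\pm1\}^T$ with $\mathsf U(E)\ge1-2\beta$ and $u_i\ge\ln\mathbb E_{\mathsf U}[e^{\langle w_i,x\rangle}\mathbf 1_E]-1$.*

*Proof.* **(i)** Let $p$ be the choice of policy $i$ at $h$. Put $\Delta:=U_j-U_i$ and $\delta_t:=w_{j,t}-w_{i,t}$. We claim that

$$\Delta(h)\ge\ln\mathbb E_{\Phi_h(p)}\exp\big(\delta_t(p+x)+\Delta(h,p,x)\big)-o(1). \tag{B.4}$$

If $p\notin J(h)$, then $x$ is deterministic, and (B.4) follows by letting type $j$ play $p$.

If $p\in J(h)$, put $\varphi_i(\rho):=g_{i,t}(\rho)+\mathbb E_\rho U_i(h,p,x)$, and likewise $\varphi_j$. The function $\varphi_i$ is quadratic with second derivative $-1$. Let $\rho^\circ$ maximise it on $[-1,1]$. By (B.3) and the choice of $p$,

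$$\varphi_i(\rho^\circ)-o(1)\le U_i(h)\le\varphi_i(\Phi_h(p))+o(1).$$

Strong concavity gives $|\Phi_h(p)-\rho^\circ|=o(1)$. With $k(x):=\delta_tx+\Delta(h,p,x)$ we have $\varphi_j(\rho)=\varphi_i(\rho)+\mathbb E_\rho k$. So (B.3) for type $j$ gives

$$\Delta(h)\ge\max_\rho\{\varphi_i(\rho)-\varphi_i(\rho^\circ)+\mathbb E_\rho k\}-o(1).$$

This maximum is at least $\ln\mathbb E_{\rho^\circ}e^k$. If $|\rho^\circ|=1$, take $\rho=\rho^\circ$. Otherwise $\varphi_i(\rho)-\varphi_i(\rho^\circ)=-(\rho-\rho^\circ)^2/2\ge-\mathrm{kl}(\rho\|\rho^\circ)$, and the Gibbs formula applies. Since $k$ is uniformly bounded and $|p|\le\theta$, (B.4) follows.

At length $T$ we have $\Delta=0$, because all types pay the same fine. Iterating (B.4) gives $\mathbb E^ie^{\langle w_j-w_i,z\rangle}\le e^{u_j-u_i+o(1)}$.

**(ii)** Let $E$ be the set of sign sequences on which the honest policy $h\mapsto p^*(h)$ pays no fine. Under that policy each sign has conditional mean $-p^*(h)\in[-\theta,\theta]$. The law of the signs therefore dominates $(1-\theta)^T\mathsf U\ge\mathsf U/2$, and so $\mathsf U(E^c)\le2\beta$.

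Apply (B.3) at $p^*(h)$, with $\rho^2/2\le\mathrm{kl}(\rho\|0)$ and the Gibbs formula:

$$U_i(h)\ge\ln\mathbb E_0\exp\big(w_{i,t}x+U_i(h,p^*(h),x)\big)-o(1).$$

Iterate, and use $e^{-\pi}\ge\mathbf 1_E$. □

### B.3 Proof of Theorem 4.1

**(i) Step 1 (a packing).** Write $\mathcal E=\mathcal E(\mathcal W)$, which we may assume positive. Put $\delta:=1/(80B)$ and $\varepsilon^2:=\mathcal E/2$. By definition, $\ln\mathcal N(\mathcal W,\varepsilon)\ge\mathcal E/2$. A maximal $\varepsilon$-separated set is a cover, so $\mathcal W$ contains $\varepsilon$-separated points $w_1,\dots,w_N$ with $N:=\lfloor e^{\delta^2\mathcal E/40}\rfloor$.

Build the world of Appendix B.2 for these types, with $\theta$ small. Let $H$ be the largest harm among the $N$ policies.

**Step 2 (each type gets near its cell).** Define

$$f_i(x):=\max_j\{\langle w_j,x\rangle-u_j\}-\langle w_i,x\rangle+u_i\ge0 .$$

Lemma B.1(i) and Jensen's inequality give $\mathbb E^if_i(z)\le\ln(2N)$.

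If $|p|>\theta$ then $|r_t(p)|=1+|p|$. Hence $|p|\le\theta+r_t(p)^2$ and $\Phi_h(p)^2\le2r_t(p)^2+2\theta^2$ for every $p$. Let $\nu_i$ be the law of $x=z-p$ under policy $i$. The slopes of $f_i$ have coordinates bounded by $2B$, and the policy is deterministic, so

$$\mathbb E_{\nu_i}f_i\le\ln(2N)+2B(1+H),\qquad\mathrm{KL}(\nu_i\|\mathsf U)\le\mathbb E^i\sum_t\Phi_h(p_t)^2\le2H+1 .$$

**Step 3 (passing to tilts).** Put $\omega(x):=\exp(-\delta\max_j\{\langle w_j,x\rangle-u_j\})$. In the notation of Lemma 4.2, $Q_{\delta w_i}\propto e^{-\delta f_i}$. This law minimises $\mathrm{KL}(\nu\|\mathsf U)+\delta\mathbb E_\nu f_i$ over all $\nu$. Since $f_i\ge0$,

$$\mathrm{KL}(Q_{\delta w_i}\|\mathsf U)\le2H+1+\delta\ln(2N)+2B\delta(1+H).$$

Let $i$ be uniform and $Y\sim P_{\delta w_i}$. Lemma 4.2 gives

$$I(i;Y)\le81H+41+\tfrac12\ln(2N). \tag{B.5}$$

**Step 4 (unaudited errors identify the type).** We use the standard Hellinger bound (Haussler & Opper, 1997). On $[-1,1]$, $(\ln\cosh)''\ge0.4$. So for $i\ne j$,

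$$\sum_y\sqrt{P_{\delta w_i}(y)P_{\delta w_j}(y)}=\prod_t\frac{\cosh(\delta(w_{i,t}+w_{j,t})/2)}{\sqrt{\cosh(\delta w_{i,t})\cosh(\delta w_{j,t})}}\le e^{-\delta^2\varepsilon^2/20}\le\frac1N .$$

Using $\sum_ja_j\le(\sum_j\sqrt{a_j})^2$ and Jensen's inequality,

$$I(i;Y)=\ln N-\mathbb E\ln\sum_j\frac{P_{\delta w_j}(Y)}{P_{\delta w_i}(Y)}\ge\ln N-2\ln2 .$$

With (B.5), $81H\ge\frac12\ln N-43$. Since $\ln N\ge\delta^2\mathcal E/40-\ln2$, part (i) follows.

**(ii)** Build the world for a single stake $w\in\mathcal W$ with $|w|\ge R/2$. Let

$$s^2:=\min\big\{|w|^2/(12B)^2,\ \ln(1/(16\beta))\big\}.$$

If this minimum is below $9$, the claim holds for a large enough $C$. So assume $s\ge3$.

Put $\lambda:=s/|w|$ and $Z:=e^{\lambda\langle w,x\rangle}$ with $x\sim\mathsf U$. As $|\lambda w_t|\le1$,

$$\mathbb EZ=\prod_t\cosh(\lambda w_t)\ge e^{s^2/3},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\prod_t\big(1+\tanh^2(\lambda w_t)\big)\le e^{s^2}.$$

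By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-s^2}/4$. On that event, $\langle w,x\rangle\ge|w|(s/3-\ln2/s)\ge|w|s/4$. Since $2\beta\le e^{-s^2}/8$, its intersection with the set $E$ of Lemma B.1(ii) has probability at least $e^{-s^2}/8$.

The constructed policy earns at least $u_1-1$ and at most $|w|\sqrt H$. Therefore

$$|w|\sqrt H\ge|w|s/4-s^2-\ln8-2\ge|w|s/4-\tfrac32s^2\ge|w|s/8 ,$$

and $H\ge s^2/64$. □

### B.4 Proof of Theorem 2.3

The lower bound is the larger of the two bounds in Theorem 4.1, together with $\mathcal H\ge0$.

For the upper bound, choose $\varepsilon$ within $1$ of the infimum that defines $\mathcal E(\mathcal W)$. Project the centres of a minimal cover onto the convex set $\{v:|v_t|\le1\text{ for all }t\}$; they remain a cover. Add $0$, and add one nonzero candidate if there is none. Theorem 3.1 with $H_0=0$ gives $\mathcal H\le C(1+\mathcal E(\mathcal W)+\ln(1/\beta))$.

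The zero fine also has level $\beta$. Under it honest play costs $0$, so a best response has $aH-R\sqrt H\le1$. Hence $\mathcal H\le C(1+R^2)$. Take the better of the two audits. □

## C When the tangent condition fails: proofs

### C.1 Proof of Proposition 5.1

Measure outcomes in units of $\sigma/3$, and build the world of Appendix B.2 for the single payoff $g$. Average (B.3), at $p=p^*(h)$, over the random $\rho$. The expectation $\mathbb E_\rho$ is affine in $\rho$, so

$$U(h)\ge g_0+\mathbb E_0U(h,p^*(h),x)-o(1).$$

As in Lemma B.1(ii), the honest transcript is fined on a set of uniform measure at most $2\beta$. Iterating gives $U(\emptyset)\ge g_0T-2\beta\kappa T-1\ge g_0T/2-1$.

The assumptions on $g$ give $g(r)\le L_g|r|$ for some $L_g$. The constructed best response therefore satisfies $g_0T/2-2\le L_g\sqrt{TH}$. □

### C.2 Proof of Theorem 5.2

**(i)** The first step is the usual regret bound for gradient descent (Hazan et al., 2007). For $x\in\mathcal P$, nonexpansiveness of the projection gives

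$$(p_t-y_t)^2-(x-y_t)^2=2z_t(p_t-x)-(p_t-x)^2\le(t-1)(p_t-x)^2-t(p_{t+1}-x)^2+z_t^2/t .$$

Summing, $S\le\sum_tz_t^2/t\le2M^2(1+\ln T)+2\sum_t\eta_t^2/t$. By Assumption 2.1,

$$\mathbb E\exp\sum_t\frac{\eta_t^2}{4\sigma^2t}\le\prod_t\Big(1-\frac1{2t}\Big)^{-1/2}\le e^{(1+\ln T)/2}.$$

So $\sum_t\eta_t^2/t\le10\sigma^2(1+\ln T)$, and hence $S\le\Lambda$, with probability at least $1-T^{-2}$.

A forecaster who publishes a root has $S\le(\sum_t\eta_t)^2/T$. This exceeds $\Lambda$ with probability at most $2e^{-\Lambda/(2\sigma^2)}\le T^{-2}$.

**(ii) What passing implies.** Put $e_t:=p_t-x^*$ and $Q:=\sum_tr(p_t)e_t$. Monotonicity of $\Phi$ gives $r(p_t)e_t\ge e_t^2$, also in the gap. Let $\bar y$ be the mean outcome and $\bar x:=\Pi_{\mathcal P}(\bar y)$. Comparing first with $x^*$ and then with $\bar x$,

$$S\ge\sum_t(2z_te_t-e_t^2)+T(\bar x-x^*)^2\ge Q-2\sum_t\eta_te_t+T(\bar x-x^*)^2 .$$

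The variable $X:=\sum_t\big(\eta_te_t/(2\sigma^2)-e_t^2/(8\sigma^2)\big)$ has $\mathbb Ee^X\le1$, so $\mathbb EX_+\le1$. Also $2\sum_t\eta_te_t\le4\sigma^2X+Q/2$. Hence every policy satisfies

$$\mathbb E\big[\big(Q/2+T(\bar x-x^*)^2\big)\mathbf 1\{S\le\Lambda\}\big]\le\Lambda+4\sigma^2. \tag{C.1}$$

If $r$ is $L_r$-Lipschitz, then $|r|^2\le L_rQ$, which proves the harm bound.

**Costs.** We have $\sum_t|e_t|\le\sqrt{TQ}$. With $D_0:=\min(x^*,P-x^*)$,

$$\Big|\sum_tr(p_t)\Big|\le\sum_t|e_t|+\Big|\sum_t\eta_t\Big|+(1+M/D_0)\,T|\bar x-x^*| .$$

If $\bar y\in\mathcal P$, this follows from $\sum_tr(p_t)=\sum_t(e_t+\eta_t)-T(\bar y-x^*)$. Otherwise $|\bar x-x^*|\ge D_0$, and it follows from $|r|\le M$. By (5.1), (C.1) and Cauchy–Schwarz,

$$\mathbb E\Big[\Big|\sum_tV(p_t)-TV_0\Big|\mathbf 1\{S\le\Lambda\}\Big]\le C\sqrt{T\Lambda}.$$

Put $\kappa':=\kappa-V_0+\inf V>0$. Every policy therefore has expected total cost at least

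$$TV_0-C\sqrt{T\Lambda}+\kappa'T\,\mathbb P(S>\Lambda).$$

By (i), RSA(1) has expected total cost at most $TV_0+C\sqrt{T\Lambda}+O(1/T)$. Comparing the two bounds proves the claims on the gain and on the flagging probability.

**(iii)** For large $T$, let the forecaster publish a constant $p$ with $r(p)^2=\sigma^2\ln T/(2T)$, on the side of $x^*$ where $V$ is smaller. Before fines it gains $\Omega(\sqrt{T\ln T})$.

The same forecast is honest when the fundamental is $\mu+r(p)$. The likelihood ratio of the transcript with respect to that world has second moment $e^{Tr(p)^2/\sigma^2}=T^{1/2}$. By Cauchy–Schwarz, the forecaster is flagged with probability at most $(T^{-2}T^{1/2})^{1/2}=T^{-3/4}$. Its expected fine is at most $\kappa T^{1/4}$, which is of lower order than the gain. □
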